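# Certified Model Assessment and Selection under Arbitrary Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive rolling windows estimate the current risk of a model with near-oracle accuracy. That accuracy depends on the unknown drift, so it cannot be reported. We ask how narrow an error bar can be if it must be correct in all but a fraction $\alpha$ of the periods, whatever the drift. We determine the answer up to logarithmic factors, jointly in $\alpha$, the batch size, the length of the history and the modulus of continuity of the drift. One online algorithm attains it at every time, without knowledge of the drift. With one sample per period, the history is of no use. With two, and fixed $\alpha$, error bars reach the oracle accuracy precisely when the history is as long as the square of the oracle window. Certifying a choice among $m$ regression models requires a history $m$ times longer, although making the choice costs only logarithmic factors in $m$.

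## 1 Introduction

A deployed model has to be monitored, because its risk moves with the environment. Han, Huang and Wang (2024) showed how to estimate the current risk, and how to choose among candidate models, from small batches of data collected over time. Their error is comparable to the best bias-variance bound over all look-back windows. The bias in that bound is unknown, however. A user who sees an estimated error rate of 7% cannot tell whether the truth may be 15%.

The obstacle seems basic. If an interval must cover the current risk at every fixed time, a change in the last period alone forces it to be about as wide as the interval computed from the last batch. We therefore ask for coverage in most periods, and we place no restriction on the drift. The risk is never revealed, so the algorithm does not learn which of its past intervals were correct.

**Main contributions.** We characterize what can be certified in this setting.

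- (Model assessment) We give an online algorithm whose intervals are valid under every sequence of distributions. At every time, their radius satisfies an oracle inequality in terms of the recent drift (Theorem 3.4).
- (Optimality) We prove a matching lower bound, which holds even for offline procedures that are told the modulus of the drift (Theorem 5.1). This gives the full tradeoff between width and number of misses.
- (Model selection) In the regression setting of Han, Huang and Wang, we attach a computable suboptimality bound to the selected model. With $T$ batches of size $B$, it carries an extra term $B^{-1/2}(m/(\alpha^2T))^{1/4}$. This term is necessary until it reaches the single-batch radius $B^{-1/2}$ (Theorems 4.2 and 5.2).

**Related works.** Guarantees for learning under drift are usually stated in terms of the unobserved drift (Mazzetto and Upfal, 2023; Han et al., 2024; Baby et al., 2025; Capponi et al., 2025; Brock and Nagler, 2026). Pointwise confidence intervals cannot adapt to unknown smoothness (Low, 1997); Sahu and Wells (2026) give a recent version for non-stationary bandits. Standard remedies assume self-similarity (Giné and Nickl, 2010) or replace the current risk by a running average (Podkopaev and Ramdas, 2022).

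Our coverage criterion, and the use of a feedback update to meet it, come from online conformal prediction (Gibbs and Candès, 2021). There the target is eventually observed. For example, the model sets of Li and Zheng (2025) cover the empirically best model, whereas ours concern population risks.

The closest statistical work is offline. The fourth-root barrier is known from confidence balls (Li, 1989; Robins and van der Vaart, 2006). Average coverage is studied by Cai, Low and Ma (2014) and by Armstrong, Kolesár and Plagborg-Møller (2022). For i.i.d. regression data, Barber (2020) and Lee and Barber (2021) showed that distribution-free intervals for a conditional mean can shrink only if covariate values repeat. Lee and Barber estimate a mean squared error from the repeats and apply Markov's inequality. Our distinction between one and two samples, and our rate for fixed $\alpha$ without drift, are temporal counterparts of their results.

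The new results here are online validity together with adaptive width at every time, the joint dependence on $\alpha$ and the drift, and the price of selection. For small $\alpha$, second moments alone lose a polynomial factor. Our proofs also use truncation in the spirit of Catoni (2012), a Haar decomposition in time as in Baby et al. (2025), and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Tian, Kong and Valiant, 2017).

**Outline.** Section 2 states the problems. Sections 3 and 4 treat assessment and selection. Section 5 gives lower bounds, and Section 6 discusses what remains open. Deferred proofs are in the appendices.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\mathrm{clip}_s$ be the projection onto $[-s,s]$. The letters $C,c$ denote positive universal constants. A dyadic number is one of $1,2,4,\dots$. For a large universal constant $C_0$, put
$$\Lambda=\lceil C_0\log(2mT/(\alpha\delta))\rceil ,$$
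with $m=1$ in Section 3. The symbol $\lesssim$ hides a constant and a fixed power of $\Lambda$. The symbol $\asymp$ hides constants only.

## 2 Problem Setup

In period $t\in[T]$ we receive $B$ i.i.d. samples $z_{t,1},\dots,z_{t,B}$ from a distribution $\mathcal P_t$. The batches are independent, and the sequence $\mathcal P_1,\dots,\mathcal P_T$ is arbitrary. The risk of a model $f$ is $L_t(f)=\mathbb E_{z\sim\mathcal P_t}\ell(f,z)$. An online procedure uses only the first $t$ batches at time $t$.

**Problem 1 (Certified assessment).** Given $f$, report an estimate $\hat\mu_t$ and a radius $w_t$. Period $t$ is a *miss* if $|\hat\mu_t-L_t(f)|>w_t$.

**Problem 2 (Certified selection).** Given $f_1,\dots,f_m$, report one of them and a radius $w_t$. Period $t$ is a *miss* if the suboptimality of the reported model under $\mathcal P_t$ exceeds $w_t$.

**Definition 2.1.** Let $\alpha,\delta\in(0,1)$. A procedure is *$(\alpha,\delta)$-valid* if the following holds for every sequence of distributions. With probability at least $1-\delta$, simultaneously for all $t\in[T]$, at most $\alpha t$ of the first $t$ periods are misses.

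## 3 Model Assessment

In this section the loss takes values in $[0,1]$. Write $\mu_t=L_t(f)$. Let $\hat\mu_{t,k}$ be the average loss over the last $k$ batches, and let $\mu_{t,k}=\mathbb E\hat\mu_{t,k}$. We describe the drift over the last $n$ periods by its modulus of continuity,
$$\omega_{t,n}(k)=\max\{|\mu_i-\mu_j|:\ t-n<i,j\le t,\ |i-j|\le k\}.$$
For a non-decreasing $\omega$ with $\omega(0)=0$, define the oracle accuracy
$$\mathcal E(\omega,n)=\min_{k\in[n]}\Big\{\omega(k-1)+\frac1{\sqrt{kB}}\Big\}\asymp\max_{k\in[n]}\min\Big\{\omega(k),\frac1{\sqrt{kB}}\Big\}+\frac1{\sqrt{nB}}.\tag{3.1}$$
The equivalence follows by considering the first $k$ at which the increasing and decreasing terms cross. The estimator of Han et al. (2024) has error $\lesssim\mathcal E(\omega_{t,n},n)$ for every $n\le t$.

### 3.1 Warmup: Certifying a Forecast

Two samples from one period give an unbiased estimate of the squared error of a forecast. That estimate is far noisier than its target. Our first tool turns such a stream into upper bounds that are correct most of the time.

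> **Algorithm 1: Tracker**
>
> **Input:** a level $\gamma\in(0,1)$ and a stream $X_1,X_2,\dots$. Set $K_1=0$.
>
> **For** $i=1,2,\dots$:
> 1. Let $s_i=\sqrt{K_i/(200\Lambda)}$.
> 2. **Output** $v_i=15/(\gamma s_i)$ if $\gamma s_i\ge15$, and $v_i=\infty$ otherwise.
> 3. Observe $X_i$ and set $K_{i+1}=K_i+1-s_i\,\mathrm{clip}_{s_i}(X_i)$.

One can view $K_i$ as a budget. It earns one unit per step and pays in proportion to the claimed precision $s_i$. Tying the precision to the square root of the budget keeps noise from exhausting it.

**Lemma 3.1.** Suppose the stream has length at most $T$ and is adapted to a filtration $(\mathcal G_i)$, with
$$\theta_i:=\mathbb E(X_i\mid\mathcal G_{i-1})\ge0,\qquad \operatorname{var}(X_i\mid\mathcal G_{i-1})\le(1+\theta_i^2)/100 .$$
With probability at least $1-4T^3e^{-\Lambda}$, both of the following hold.

(a) For every $N$, at most $\gamma N$ indices $i\le N$ have $\theta_i>v_i$.

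(b) Let $1\le n<i$, suppose $\theta_j\le\bar\theta$ for $i-n\le j<i$, and put $u=600(\bar\theta+\sqrt{\Lambda/n})/\gamma$. If $u\le1$, then $v_i\le u$.

The proof is in Appendix A.1. The lemma already certifies any forecaster, including one that exploits trends or seasonality.

**Corollary 3.2.** Let $B\ge2$, and let $\tilde\mu_t$ be any function of the first $t-1$ batches. There is an $(\alpha,\delta)$-valid online procedure that satisfies, with probability at least $1-\delta$ and for all $t\ge2$,
$$w_t\lesssim\frac1{\sqrt\alpha}\min_{1\le n<t}\Big\{\max_{t-n\le j<t}|\tilde\mu_j-\mu_j|+\frac1{\sqrt B\,n^{1/4}}\Big\}.$$

*Proof.* Let $\bar u_t,\bar u'_t$ be the average losses on two disjoint sub-batches of size $\lfloor B/2\rfloor$. Each has variance at most $1/B$. Put $e_t=\mu_t-\tilde\mu_t$. The product $U_t=(\bar u_t-\tilde\mu_t)(\bar u_t'-\tilde\mu_t)$ has conditional mean $e_t^2$. Its conditional variance is at most $2e_t^2/B+B^{-2}\le e_t^4/100+101B^{-2}$.

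Run the tracker on $X_t=BU_t/101$ with $\gamma=\alpha$. Report $\tilde\mu_t\pm\sqrt{101v_t/B}$ when $v_t<\infty$, and $\hat\mu_{t,1}\pm\sqrt{\Lambda/B}$ otherwise. Part (a) and Hoeffding's inequality give validity. With $u$ as in part (b), we have $w_t\le\sqrt{101\Lambda u/B}$ whether or not $u\le1$. ∎

### 3.2 Certified Rolling Windows

The factor $\alpha^{-1/2}$ can be far from optimal. To improve it, we certify the bias of a window one scale at a time, using higher moments. For dyadic $k\le t$,
$$\mu_t-\mu_{t,k}=\sum_{k'<k,\ k'\text{ dyadic}}(\mu_{t,k'}-\mu_{t,2k'}).\tag{3.2}$$
A *contrast* of length $h$ is a vector $c=(c_0,\dots,c_{h-1})$. Its value at time $t\ge h$ is $D_t(c)=\sum_l c_l\mu_{t-l}$.

**Lemma 3.3.** Let $c^1,\dots,c^g$ be contrasts of length $h$ with disjoint supports and Euclidean norms at most $\kappa$. Let $b\le B$ be a positive even integer, $q=gb$, and $\gamma\in(0,1)$. An online procedure outputs numbers $R_h,\dots,R_T$ such that, with probability at least $1-6T^4e^{-\Lambda}$, both of the following hold.

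(a) For every $t$, the inequality $\min_i|D_j(c^i)|\le R_j$ fails for at most $\gamma t$ periods $j\le t$.

(b) If $h\le n\le t$, and $|D_j(c^i)|\le\epsilon$ for all $i$ and all $t-n+h\le j\le t$, then
$$R_t\le C\gamma^{-1/q}\Big[\epsilon+\kappa\sqrt{\frac{b\Lambda}B}\Big(\frac{\Lambda h}n\Big)^{1/(2q)}\Big].$$

Appendix A.2 gives the construction. The minimum in (a) lets us use orders $q>B$. The power $D_t(c)^q$ has no unbiased estimate at such orders. The product $\prod_iD_t(c^i)^2$ has one, and it stays non-negative under arbitrary drift.

Let $B\ge2$. For dyadic $k\le T/2$ we use the following contrasts of length $2k$.

- The Haar contrast $c_k$ has entries $1/(2k)$ at lags $0,\dots,k-1$ and $-1/(2k)$ at the other lags. Thus $D_t(c_k)=\mu_{t,k}-\mu_{t,2k}$.
- For $k>\Lambda$, $g\in[\Lambda]$ and $0\le i<g$, put $M=\lfloor k/g\rfloor$. The thinned contrast $c_{k,g,i}$ has entries $1/(2M)$ at lags $i,i+g,\dots,i+(M-1)g$, entries $-1/(2M)$ at those lags plus $k$, and zeros elsewhere.

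These vectors and the differences $c_k-c_{k,g,i}$ have norm at most $\kappa=2\sqrt{\Lambda/k}$. We apply Lemma 3.3 with this $\kappa$ and $\gamma=\alpha/(2\Lambda^4)$.

For a single contrast $c$, let $R_t[c]$ be the smallest output over even $b\le\min\{B,2\Lambda\}$. Let $R_t^{k,g}$ be the output for the family $(c_{k,g,i})_{0\le i<g}$ with $b=2$. Define
$$R_{t,k}=\begin{cases}R_t[c_k],&k\le\Lambda,\\[2pt] \min_{g\in[\Lambda]}\big\{R_t^{k,g}+\max_iR_t[c_k-c_{k,g,i}]\big\},&k>\Lambda.\end{cases}\tag{3.3}$$
When $B=1$, set $R_{t,k}=\infty$.

> **Algorithm 2: Certified Rolling Window**
>
> **For** $t=1,\dots,T$:
> 1. For each dyadic $k\le t$, compute $w_{t,k}=\sum_{k'<k,\ k'\text{ dyadic}}R_{t,k'}+\sqrt{\Lambda/(kB)}$.
> 2. Let $\hat k$ minimize $w_{t,k}$.
> 3. **Output** $\hat\mu_t=\hat\mu_{t,\hat k}$ and $w_t=w_{t,\hat k}$.

Its performance is described by the quantities
$$\Psi_k(\omega,n)=\min_{\substack{2\le q\le kB\\ q\text{ even}}}\alpha^{-1/q}\Big[\omega(k)+\frac{(k/n)^{1/(2q)}}{\sqrt{kB}}\Big],\qquad
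\mathcal W(\omega,n)=\max_{k\in[n]}\min\Big\{\Psi_k(\omega,n),\frac1{\sqrt{kB}}\Big\},$$
where an empty minimum is $\infty$. Compared with (3.1), the drift $\omega(k)$ is replaced by the bound $\Psi_k$ that the data can certify for it.

**Theorem 3.4 (Certified oracle inequality).** Algorithm 2 is $(\alpha,\delta)$-valid. Moreover, with probability at least $1-\delta$,
$$w_t\le C\Lambda^5\min_{n\in[t]}\mathcal W(\omega_{t,n},n)\qquad\text{for all }t\in[T].$$

Theorem 5.1 shows that $\mathcal W$ cannot be improved. For $B=1$ it equals $1$. For $B\ge2$ and fixed $\alpha$,
$$\mathcal W(\omega,n)\asymp\mathcal E(\omega,n)+\frac1{\sqrt B\,n^{1/4}},\tag{3.4}$$
with constants depending on $\alpha$. The upper bound takes $q=2$. The lower bound uses $\Psi_k\ge\omega(k)$ and $\Psi_1\ge B^{-1/2}n^{-1/4}$. The examples below assume $B\ge2$.

**Example 1 (Change point).** Suppose the risk has been constant for the last $n$ periods, with $n$ unknown. Whatever happened earlier,
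$$w_t\lesssim\mathcal W(0,n)=B^{-1/2}\min\{1,(\alpha^2n)^{-1/4}\}.$$
In particular, a stationary history of length $T$ starts to help once more than about $\sqrt T$ misses are allowed.

**Example 2 (Bounded drift).** Let $\omega(k)=k\Delta$ with $0<\Delta\le B^{-1/2}$. The oracle window is $k_*=(\Delta^2B)^{-1/3}$, with accuracy $(\Delta/B)^{1/3}$. By (3.4), this accuracy is certifiable at a fixed level precisely when $t$ is at least of order $k_*^2$.

The same accuracy is certifiable at polynomially small levels. Suppose $\alpha\ge k_*^{-2}$ and $t\ge k_*^2/\alpha^3$. For $k\le k_*$, put $x=k_*/k$ and take the least even $q\ge2$ with $\alpha^{-1/q}\le ex$. Then $q\le2k$ and $x^q\le x^2/\alpha$, which give $\Psi_k\le(e+1)(\Delta/B)^{1/3}$. Hence $\mathcal W(\omega,t)\asymp(\Delta/B)^{1/3}$. Using only $q=2$ would lose a factor $\alpha^{-1/6}$.

**Example 3 (Rough drift).** Let $\omega(k)=\epsilon$ for all $k\ge1$, and let $q_B=2\lfloor B/2\rfloor$. As $n\to\infty$, $\mathcal W$ approaches $\min\{B^{-1/2},\alpha^{-1/q_B}\epsilon\}$ from above. Larger batches reduce the factor $\alpha^{-1/q_B}$, but a longer history does not remove it.

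*Proof of Theorem 3.4.* For $B=1$ the claim follows from Hoeffding's inequality, so let $B\ge2$. The algorithm uses at most $2\Lambda^4$ instances of Lemma 3.3. With probability at least $1-\delta$, all their conclusions hold, and $|\hat\mu_{t,k}-\mu_{t,k}|\le\sqrt{\Lambda/(kB)}$ for all $k\le t\le T$. We work on this event.

*Validity.* Among the first $t$ periods, at most $2\Lambda^4\gamma t=\alpha t$ see a failure of some instance. In any other period $j$, we have $|D_j(c_k)|\le R_{j,k}$ for all dyadic $k\le j/2$, because
$$|D_j(c_k)|\le\min_i|D_j(c_{k,g,i})|+\max_i|D_j(c_k-c_{k,g,i})|.$$
By (3.2), such a period is not a miss.

*Size of the contrasts.* Fix $n\le t$. Write $\omega=\omega_{t,n}$, $\Psi_k=\Psi_k(\omega,n)$ and $\mathcal W=\mathcal W(\omega,n)$. Take a dyadic $k\le n/2$ and a period $j$ with $t-n+2k\le j\le t$. The numbers $a_l=(\mu_{j-l}-\mu_{j-l-k})/2$, $0\le l<k$, satisfy
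$$|a_l|\le\omega(k)/2\le k\,\omega(1)/2,\qquad|a_{l+1}-a_l|\le\omega(1).$$
Their mean is $D_j(c_k)$. The value $D_j(c_{k,g,i})$ is the mean over one residue class among the first $gM$ of them. It is within $g\,\omega(1)$ of the mean of those $gM$ numbers, which in turn is within $g\,\omega(1)$ of the mean of all $k$.

Consequently, Lemma 3.3(b) applies to every single contrast in (3.3) with $\epsilon=2\Lambda\omega(1)$, and to every family with $\epsilon=\omega(k)$.

*Size of the bounds.* An instance of order $q$ outputs at most
$$C\Lambda^2\alpha^{-1/q}\Big[\epsilon+\Lambda^2\frac{(k/n)^{1/(2q)}}{\sqrt{kB}}\Big].$$
Restricting the minimum in $\Psi_k$ to $q\le2\Lambda$ costs at most a factor $2$. Indeed, $\alpha^{-1/(2\Lambda)}\le2$, and $(k/n)^{1/(2q)}$ increases with $q$. Also, $k^{-1/2}k^{1/(2q)}\le1$.

Thus each $R_t[\cdot]$ in (3.3) is at most $C\Lambda^4\Psi_1$, and $\min_gR_t^{k,g}\le C\Lambda^4\Psi_k$. It follows that
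$$R_{t,k}\le C\Lambda^4(\Psi_1+\Psi_k).$$

*Choice of window.* Let $k$ be the least dyadic number with $2k>n$ or $\Psi_k\ge(kB)^{-1/2}$. Then $k\le n$. Since $\mathcal W\ge(nB)^{-1/2}$, either case gives $(kB)^{-1/2}\le\sqrt2\,\mathcal W$. Every dyadic $k'<k$ has $\Psi_{k'}\le\mathcal W$, and this includes $k'=1$ unless the sum in $w_{t,k}$ is empty. That sum has at most $\Lambda$ terms, so $w_t\le w_{t,k}\le C\Lambda^5\mathcal W$. ∎

**Remark 3.5 (Coverage on every stretch).** Fix $H$ and start a fresh copy of Algorithm 2 every $H$ periods, with confidence parameter $\delta/T$. Run each copy for $2H$ periods, and always report the oldest running copy. Then any $H$ consecutive periods contain at most $4\alpha H$ misses. The bound on $w_t$ continues to hold with the minimum over $n\le\min\{t,H\}$.

## 4 Model Selection

### 4.1 Warmup: General Losses

Run Algorithm 2 for each of $f_1,\dots,f_m$ with parameters $(\alpha/m,\delta/m)$. Select the model with the smallest upper endpoint. Let $w_t$ be that endpoint minus the smallest lower endpoint. A union bound gives the following.

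**Corollary 4.1.** For losses in $[0,1]$, this procedure is $(\alpha,\delta)$-valid for the suboptimality $L_t(\hat f_t)-\min_rL_t(f_r)$. Its radius is at most twice the largest of the $m$ individual radii.

For $B\ge2$ and no drift, the resulting bound grows like $m^{1/2}$. We next obtain the optimal exponent in the regression setting of Han et al. (2024).

### 4.2 Regression

**Assumption 1.** Samples are pairs $(x,y)$ with $|y|\le1$, the loss is $(f(x)-y)^2$, and $|f_r|\le1$ for all $r$. The covariate has the same unknown distribution $\mathcal P$ in every period.

In this subsection, validity refers to all sequences satisfying Assumption 1, so the conditional distribution of $y$ may change arbitrarily. Let $f_t^*$ be the regression function in period $t$, and let $\|\cdot\|$ be the $L_2(\mathcal P)$ norm. Following Han et al., we measure suboptimality by
$$\|\hat f_t-f_t^*\|-\min_{r\in[m]}\|f_r-f_t^*\| .$$
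Define $\omega_{t,n}$ with $\|f_i^*-f_j^*\|$ in place of $|\mu_i-\mu_j|$, and put
$$\mathcal C(m,n)=\frac1{\sqrt B}\min\Big\{1,\Big(\frac m{\alpha^2n}\Big)^{1/4}\Big\}.$$

We certify the drift in all $m$ directions at once. Let $\varphi=(f_1,\dots,f_m)^\top$ and $\lambda_j=10m\Lambda/(jB)$. Let $\hat G_j$ be $\lambda_jI$ plus the average of $\varphi(x)\varphi(x)^\top$ over the first $j$ batches.

Take two disjoint sub-batches of size $\lfloor B/2\rfloor$ in each period. For dyadic $k$ and $t>2k$, apply the Haar contrast $c_k$ to the sub-batch averages of $y\varphi(x)$. This gives two vectors $V_{t,k}$ and $V'_{t,k}$. Set
$$X_{t,k}=\frac{kB}{303\sqrt m}\,V_{t,k}^\top\hat G_{t-2k}^{-1}V'_{t,k}.$$

> **Algorithm 3: Certified Model Selection**
>
> For each dyadic $k$ and each residue of $t$ modulo $2k$, run a tracker on the $X_{t,k}$ with $\gamma=\alpha/\Lambda$. Call its outputs $v_{t,k}$.
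>
> **For** $t=1,\dots,T$:
> 1. Let $R_{t,k}=\sqrt{303\sqrt m\,v_{t,k}/(kB)}+\sqrt{\lambda_{t-2k}}$ if $t>2k$, and $R_{t,k}=\infty$ otherwise.
> 2. Compute $w_{t,k}$ and $\hat k$ as in Algorithm 2.
> 3. **Output** a model with the least empirical loss on the last $\hat k$ batches, and $w_t=9w_{t,\hat k}$.

**Theorem 4.2 (Certified oracle inequality).** Let Assumption 1 hold and $B\ge2$. Algorithm 3 is $(\alpha,\delta)$-valid. Moreover, with probability at least $1-\delta$,
$$w_t\le C\Lambda^2\min_{n\in[t]}\Big\{\frac{\mathcal E(\omega_{t,n},n)}{\sqrt\alpha}+\mathcal C(m,n)\Big\}\qquad\text{for all }t\in[T].$$

The proof is in Appendix B. Under the bounded drift of Example 2 and for fixed $\alpha$, the certificate reaches the oracle accuracy once $t\ge mk_*^2$.

## 5 Lower Bounds

Call a procedure *$\alpha$-honest* if its expected number of misses is at most $\alpha T$ under every admissible sequence of distributions. It may be randomized, and it may see all $T$ batches before reporting anything. Call $\omega$ *regular* if it is non-decreasing, $\omega(0)=0$, and $\omega(k)/k$ is non-increasing. The procedures below may depend on $\omega$.

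**Theorem 5.1 (Assessment).** Let $\alpha\le1/40$, $B\ge1$, and let $\omega$ be regular. For every $\alpha$-honest procedure, there is a sequence of Bernoulli loss distributions with $|\mu_i-\mu_j|\le\omega(|i-j|)$ under which
$$\mathbb E\,\frac1T\sum_{t=1}^Tw_t\ge c\,\mathcal W(\omega,T).$$

This matches Theorem 3.4. Run with parameters $(\alpha/2,\alpha/(2T))$, Algorithm 2 is $\alpha$-honest, and its radius never exceeds $\sqrt{\Lambda/B}$. Since $\mathcal W(\omega,t)\le(T/t)^{1/4}\mathcal W(\omega,T)$, its expected average radius is $\lesssim\mathcal W(\omega,T)$ on every such sequence.

**Theorem 5.2 (Selection).** Let $\alpha\le1/40$, $m\ge2$, and let $\omega$ be regular. There are $m$ models and a covariate distribution with the following property. For every $\alpha$-honest selection procedure, some sequence satisfying Assumption 1 and $\|f_i^*-f_j^*\|\le\omega(|i-j|)$ has
$$\mathbb E\,\frac1T\sum_{t=1}^Tw_t\ge c\,\big[\mathcal E(\omega,T)+\mathcal C(m,T)\big].$$

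Thus Theorem 4.2 is optimal up to logarithmic factors for fixed $\alpha\le1/40$, and for all such $\alpha$ when there is no drift. In a stationary environment, the tournament of Han et al. has suboptimality $\lesssim(TB)^{-1/2}$. Yet as long as $T\le m/\alpha^2$, no honest certificate improves on order $B^{-1/2}$ in the worst case. Both theorems are proved in Appendix C.

## 6 Discussions

The accuracy of a rolling window can be certified without restricting the drift, provided each period contains two samples. The price is a longer history: quadratic in the oracle window for one model, and larger by a factor $m$ for selection.

Several questions remain. Our upper and lower bounds differ by powers of $\Lambda$, and the constants were chosen to keep the proofs short rather than for practical use. For selection, we have not determined the joint dependence on a small $\alpha$ and the drift, or the best exponent of $m$ for general losses. It would also be useful to adapt to small variances and unequal batch sizes.

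## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $\eta=1/(200\Lambda)$, $Y_i=s_i\,\mathrm{clip}_{s_i}(X_i)$ and $p_i=s_i\min\{\theta_i,s_i\}$. Since $|Y_i|\le s_i^2=\eta K_i$,
$$K_{i+1}\ge(1-\eta)K_i+1.\tag{A.1}$$

*One step.* Drop the index and condition on the past. We claim that
$$\frac{p-1}5\le\mathbb EY\le2p+\frac15,\qquad\mathbb EY^2\le s^2(2p+1).\tag{A.2}$$
Assume $s>0$, since the case $s=0$ is immediate. The second claim follows from $\mathbb EY^2\le s^2\min\{s^2,2\theta^2+1\}$.

For the first claim we use $(x-a)_+\le x^2/(4a)$ for $a>0$. From $\mathrm{clip}_s(X)\le X+(-s-X)_+$ we get
$$\mathbb EY\le s\theta+\frac{s(1+\theta^2)}{400(s+\theta)}\le s\theta+\frac{1+s\theta}{400}.$$
Together with $Y\le s^2$, this proves the upper bound.

If $\theta\le s/2$, then $\mathrm{clip}_s(X)\ge X-(X-s)_+$ gives
$$\mathbb EY\ge p-\frac{1+\theta^2}{200}\ge\frac{p-1}5.$$
If $\theta>s/2$, Chebyshev's inequality gives $\mathbb P(X<\theta/2)\le(1+4/s^2)/25$. Hence
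$$\mathbb EY\ge\frac{s^2}4-\frac{5s^2}4\,\mathbb P(X<\theta/2)\ge\frac{s^2-1}5\ge\frac{p-1}5.$$

*Concentration.* Fix $M\in[2T]$ and an interval $I$ of indices. Let $\tilde Y_i=Y_i\mathbf 1\{K_i\le M\}$ and $\lambda=10\Lambda/M$. Note that $\lambda s_i^2\le1/20$ when $K_i\le M$. Write $\mathbb E_i$ for expectation given $\mathcal G_{i-1}$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields
$$\mathbb E_ie^{\pm\lambda\tilde Y_i}\le\exp\big(\pm\lambda\mathbb E_i\tilde Y_i+\lambda^2\mathbb E_i\tilde Y_i^2\big).$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_{i\in I}(\tilde Y_i-\mathbb E_i\tilde Y_i)\Big|\le\frac1{20}\sum_{i\in I}(2p_i+1)+\frac M{10}.$$
Take a union bound over $(M,I)$, and put $P_I=\sum_{i\in I}p_i$. By (A.2), whenever $K_i\le M$ throughout $I$,
$$\frac{P_I}{10}-\frac{|I|}4-\frac M{10}\le\sum_{i\in I}Y_i\le\frac{21P_I}{10}+\frac{|I|}4+\frac M{10}.\tag{A.3}$$

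*Part (a).* Take $M=2N$. If $j\le N$ and $K_1,\dots,K_j\le2N$, then
$$0\le K_{j+1}=j-\sum_{i\le j}Y_i\le\frac{5j}4+\frac N5-\frac{P_{[j]}}{10}\le2N.$$
By induction this holds for $j=N$, so $P_{[N]}\le15N$. If $\theta_i>v_i$, then $v_i\le1\le s_i$, and therefore $p_i\ge s_iv_i=15/\gamma$. At most $\gamma N$ indices can have this property.

*Part (b).* First suppose $\bar\theta\sqrt{\eta n}\le1/10$. Let $I$ be the longest terminal segment of $\{i-n,\dots,i-1\}$, possibly empty, on which $K_j\le n$. Then $P_I\le n/10$. By (A.3) with $M=n$, the net change of $K$ over $I$ is at least $3|I|/4-0.31n$. Either $|I|=n$, or by (A.1) the segment starts from a value at least $(1-\eta)n$. In both cases $K_i\ge n/4$.

In general, apply this to $\min\{n,\lfloor(100\eta\bar\theta^2)^{-1}\rfloor\}$, and use $K_i\ge1$ if that number is zero. We obtain
$$K_i\ge\tfrac18\min\{n,(100\eta\bar\theta^2)^{-1}\}.$$
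Thus $1/s_i\le40(\bar\theta+\sqrt{\Lambda/n})$, which proves (b). ∎

### A.2 Proof of Lemma 3.3

*Construction.* Take $b$ disjoint sub-batches of size $\lfloor B/b\rfloor$ in each period. Let $\hat D_t^{i,a}$ be the result of applying $c^i$ to the average losses of the $a$-th sub-batches. For fixed $t$, these $q$ variables are independent, and their distributions do not depend on $a$. With $\tau=\kappa\sqrt{b\Lambda/B}$, Hoeffding's inequality gives
$$\mathbb P\big(|\hat D_t^{i,a}-D_t(c^i)|>x\tau\big)\le2e^{-\Lambda x^2}.\tag{A.4}$$
Define
$$\xi_t^{i,a}=\mathrm{clip}_1\Big(\frac{\hat D_t^{i,a}}{2\tau}\Big),\qquad X_t=\frac1{10}\prod_{i,a}\xi_t^{i,a}.$$
Then $\operatorname{var}(X_t)\le1/100$ and $\theta_t=\mathbb EX_t=\frac1{10}\prod_i(\mathbb E\xi_t^{i,1})^b\ge0$.

The $X_t$ in one residue class modulo $h$ are independent. Run a tracker of level $\gamma$ on each class, with outputs $v_t$, and put $\rho_t=(10v_t)^{1/q}+e^{-\Lambda}$. Set
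$$R_t=\begin{cases}\min\{2\tau\rho_t,\ |\hat D_t^{1,1}|+\tau\},&\rho_t<1/2,\\ |\hat D_t^{1,1}|+\tau,&\text{otherwise.}\end{cases}$$
With the stated probability, the conclusions of Lemma 3.1 hold for all trackers, and $|\hat D_t^{1,1}-D_t(c^1)|\le\tau$ for all $t$.

*Effect of clipping.* Fix $t$ and $i$. Write $\hat D_t^{i,1}/(2\tau)=d+Z$, where $d=D_t(c^i)/(2\tau)$ and $\mathbb EZ=0$. The function $F(x)=\mathbb E\,\mathrm{clip}_1(x+Z)$ is non-decreasing and 1-Lipschitz. For $|x|\le1/2$, (A.4) gives $|F(x)-x|\le\mathbb E(|Z|-1/2)_+\le e^{-\Lambda}$. Therefore
$$\min\{|d|,1/2\}-e^{-\Lambda}\le|\mathbb E\xi_t^{i,1}|\le|d|+e^{-\Lambda}.\tag{A.5}$$

*Part (a).* The bound $|\hat D_t^{1,1}|+\tau$ is always correct on our event. Suppose $\theta_t\le v_t$ and $\rho_t<1/2$. Then $|\mathbb E\xi_t^{i,1}|\le(10v_t)^{1/q}$ for some $i$, and (A.5) gives $|D_t(c^i)|\le2\tau\rho_t$. A failure thus requires $\theta_t>v_t$. Summing Lemma 3.1(a) over the residue classes proves the claim.

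*Part (b).* We have $R_t\le\epsilon+2\tau$, which suffices if $n<2h$. Otherwise, the previous $\lfloor n/h\rfloor-1\ge n/(3h)$ steps of the relevant tracker have means at most $\bar\theta=(\epsilon/\tau+e^{-\Lambda})^q$, by (A.5).

Put $u=600(\bar\theta+\sqrt{3\Lambda h/n})/\gamma$ and $\bar\rho=(10u)^{1/q}+e^{-\Lambda}$. Since $e^{-\Lambda}\le1/T$,
$$\bar\rho\le C\gamma^{-1/q}\big[\epsilon/\tau+(\Lambda h/n)^{1/(2q)}\big].$$
If $\bar\rho<1/2$, then $u\le1$, and Lemma 3.1(b) gives $R_t\le2\tau\bar\rho$. If $\bar\rho\ge1/2$, then $R_t\le\epsilon+2\tau\le\epsilon+4\tau\bar\rho$. ∎

## Appendix B: Proof of Theorem 4.2

*The Gram matrix.* Let $G=\mathbb E\varphi\varphi^\top$. We use the following case of the matrix Bernstein inequality (Tropp, 2012). If $Z_1,\dots,Z_N$ are independent, centered, symmetric $m\times m$ matrices with $\|Z_i\|_{\rm op}\le R$ and $\|\mathbb EZ_i^2\|_{\rm op}\le R$, then
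$$\mathbb P\Big(\Big\|\frac1N\sum_iZ_i\Big\|_{\rm op}\ge\frac12\Big)\le2me^{-3N/(28R)}.$$
Apply it to the centered outer products of $(G+\lambda_jI)^{-1/2}\varphi(x)$, with $N=jB$ and $R=m/\lambda_j$. With probability at least $1-2mTe^{-\Lambda}$, for all $j$,
$$\tfrac12(G+\lambda_jI)\preceq\hat G_j\preceq\tfrac32(G+\lambda_jI).\tag{B.1}$$

*The trackers.* Let $\bar f_{t,k}$ be the average of the last $k$ regression functions. Put
$$d_{t,k}=\bar f_{t,k}-\bar f_{t,2k},\qquad D=\mathbb E[\varphi\, d_{t,k}],\qquad A=\hat G_{t-2k}^{-1},\qquad e_{t,k}=\sqrt{D^\top AD}.$$
Condition on the first $t-2k$ batches, and suppose (B.1) holds for $j=t-2k$. The vectors $V_{t,k},V'_{t,k}$ are i.i.d. with mean $D$ and covariance $\Sigma\preceq3G/(2kB)$. Hence $A^{1/2}\Sigma A^{1/2}\preceq\sigma^2I$, where $\sigma^2=3/(kB)$.

The variable $V_{t,k}^\top AV'_{t,k}$ therefore has mean $e_{t,k}^2$ and variance
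$$2D^\top A\Sigma AD+\operatorname{tr}\big((A\Sigma)^2\big)\le2e_{t,k}^2\sigma^2+m\sigma^4\le\frac{e_{t,k}^4}{100}+101m\sigma^4.$$
So $X_{t,k}$ meets the conditions of Lemma 3.1, with $\theta_{t,k}=kBe_{t,k}^2/(303\sqrt m)$. For the analysis, replace $X_{t,k}$ by zero when (B.1) fails at $t-2k$. This modification is predictable, and it has no effect when (B.1) holds for all $j$.

*The empirical losses.* For two candidates $f,g$, the loss difference lies in $[-4,4]$ and has variance at most $16\|f-g\|^2$. Put $\tau_k=\sqrt{\Lambda/(kB)}$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$, its average over a given window of $k$ batches is within $6\tau_k\|f-g\|+6\tau_k^2$ of its mean.

With probability at least $1-\delta$, this holds for all pairs and windows, (B.1) holds, and so do the conclusions of Lemma 3.1 for all trackers. We work on this event.

*Validity.* There are at most $\Lambda$ scales. Hence, in all but an $\alpha$ fraction of any initial segment of periods, $\theta_{t,k}\le v_{t,k}$ at every scale. Fix such a period. Both $e_{t,k}$ and $\sqrt{\lambda_{t-2k}}$ are then at most $R_{t,k}$. By Cauchy–Schwarz and (B.1),
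$$|\langle f-g,d_{t,k}\rangle|\le e_{t,k}\sqrt{\tfrac32\big(\|f-g\|^2+2\lambda_{t-2k}\big)}\le2R_{t,k}\big(\|f-g\|+R_{t,k}\big).$$
The difference $L_t(f)-L_t(g)$ equals its average over the last $\hat k$ periods minus $2\sum_{k<\hat k}\langle f-g,d_{t,k}\rangle$, where the sum is over dyadic $k$. Let $S=\sum_{k<\hat k}R_{t,k}$ and $\tau=\tau_{\hat k}$. Since $\hat f_t$ minimizes the empirical loss, every candidate $g$ satisfies
$$L_t(\hat f_t)-L_t(g)\le(6\tau+4S)\|\hat f_t-g\|+6\tau^2+4S^2.$$
Put $a=\|\hat f_t-f_t^*\|$, $b=\|g-f_t^*\|$ and $r=\tau+S$. Then $a^2-b^2\le6r(a+b)+9r^2$, that is, $(a-3r)^2\le(b+3r)^2+9r^2$. Hence $a\le b+9r=b+w_t$, and the period is not a miss.

*Radius.* Fix $n\le t$ and write $\omega=\omega_{t,n}$. Define
$$\Psi_k'=\alpha^{-1/2}\Big[\omega(k)+\frac{(mk/n)^{1/4}}{\sqrt{kB}}\Big],\qquad W=\frac{\mathcal E(\omega,n)}{\sqrt\alpha}+\mathcal C(m,n).$$
For every $k\le n$ we have $\min\{\Psi_k',(kB)^{-1/2}\}\le W$.

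Call a dyadic $k$ *good* if $35\Lambda\Psi'_k\le(kB)^{-1/2}$. This forces $n\ge8mk$. The relevant tracker then has at least $n/(4k)$ preceding steps whose blocks lie in the last $n$ periods. At each such step $j$, (B.1) gives $e_{j,k}^2\le2\|d_{j,k}\|^2\le\omega(k)^2$. The number $u$ in Lemma 3.1(b) is thus at most
$$\frac{600\Lambda}\alpha\Big(\frac{kB\,\omega(k)^2}{\sqrt m}+2\sqrt{\frac{\Lambda k}n}\Big)\le\frac{kB(35\Lambda\Psi_k')^2}{\sqrt m}\le1.$$
Also $\lambda_{t-2k}\le20m\Lambda/(nB)\le20\Lambda(\Psi_k')^2$. For good $k$ we conclude that $R_{t,k}\le C\Lambda\Psi'_k\le C\Lambda W$.

The least dyadic $k$ that is not good satisfies $k\le n$ and $(kB)^{-1/2}\le35\Lambda W$. For this window, $w_{t,k}\le C\Lambda^2W$. ∎

## Appendix C: Proofs for Section 5

### C.1 A Reduction to Testing

Divide time into $N=\lfloor T/k\rfloor$ blocks of length $k$ and a remainder with a fixed distribution. Each block has a parameter $\vartheta$, and its data have law $P_\vartheta$. For a finitely supported prior $\nu$, write $P_\nu=\int P_\vartheta\,d\nu$. Within a block, define the profile
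$$\zeta_i=\min\{1,\ 4i/k,\ 4(k+1-i)/k\},\qquad i\in[k].$$
Call a period *marked* if $\zeta_i=1$ there. At least half of each block is marked, so at least $T/4$ periods are marked.

**Lemma C.1.** Let $\beta=20\alpha$, and let $\nu_0,\nu_1,\pi_+,\pi_-$ be priors with $\nu_1\ge\frac\beta2(\pi_++\pi_-)$. Suppose that:

1. At a marked period, no report with radius below $w$ is correct both for a parameter in the support of $\pi_+$ and for one in the support of $\pi_-$.
2. $\mathrm{TV}(P_\vartheta,P_{\vartheta'})\le1/400$ for all $\vartheta,\vartheta'$ in the support of $\nu_1$.
3. $\mathrm{TV}(P_{\nu_0}^{\otimes N},P_{\nu_1}^{\otimes N})\le1/100$.

Then every $\alpha$-honest procedure has expected average radius at least $w/100$ when the block parameters are i.i.d. from $\nu_0$.

*Proof.* Suppose not. By Markov's inequality, the expected number of periods with $w_t\ge w$ is at most $T/100$ under $\nu_0$. By condition 3, it is at most $2T/100$ under $\nu_1$.

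Work under $\nu_1$. Call a block *typical* if the densities of its data satisfy $\min\{p_{\pi_+},p_{\pi_-}\}\ge p_{\nu_1}/2$. For each sign,
$$P_{\nu_1}(p_{\pi_\pm}<p_{\nu_1}/2)\le2\,\mathrm{TV}(P_{\nu_1},P_{\pi_\pm})\le1/200.$$
So, in expectation, at least $0.22T$ periods are marked, lie in a typical block, and have $w_t<w$.

The blocks are independent. Given all the data, the parameter of a typical block therefore lies in each of the two supports with probability at least $\beta/4$. By condition 1, the expected number of misses is at least $0.22T\beta/4=1.1\alpha T$, a contradiction. ∎

### C.2 Proof of Theorem 5.1

Let $k$ attain the maximum in $\mathcal W=\mathcal W(\omega,T)$. Put $w=c_1\mathcal W$ for a small universal constant $c_1$, and $\epsilon=\omega(k)/8$. In a block with parameter $\vartheta\in[-w,w]$, the losses in the $i$-th period are Bernoulli with mean $1/2+\vartheta\zeta_i$. In the remainder the mean is $1/2$.

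If all parameters lie in $[-\epsilon,\epsilon]$, means that are $h$ periods apart differ by at most
$$\min\{2\epsilon,8\epsilon h/k\}\le\omega(k)\min\{1,h/k\}\le\omega(h).\tag{C.1}$$
It is thus enough to apply Lemma C.1 with $\pi_\pm=\delta_{\pm w}$ and some $\nu_0$ supported on $[-\epsilon,\epsilon]$.

Condition 1 is clear. Condition 2 holds for small $c_1$, because
$$\chi^2(P_\vartheta\|P_0)\le(1+4w^2)^{kB}-1\le e^{4c_1^2}-1.$$
If $w\le\epsilon$, take $\nu_0=\nu_1=\frac12(\delta_w+\delta_{-w})$, and we are done. Assume from now on that $w>\epsilon$.

*Matching moments.* Let $r$ be the largest integer in $[0,kB]$ with $\beta(6w/\epsilon)^r\le1/2$. It exists since $\beta\le1/2$. When $\epsilon=0$, take $r=0$ and read $(6w/\epsilon)^0$ as $1$.

There is a signed measure $\lambda$ on $[-\epsilon,\epsilon]$ with $\int p\,d\lambda=p(w)$ for all polynomials $p$ of degree at most $r$. For $r=0$, take $\delta_0$. For $r\ge1$, use Lagrange interpolation at the nodes $-\epsilon+2\epsilon i/r$, $0\le i\le r$. Its total variation norm satisfies
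$$\|\lambda\|\le\sum_{i=0}^r\frac{(2w)^r}{(2\epsilon/r)^r\,i!\,(r-i)!}=\frac{(2wr/\epsilon)^r}{r!}\le\Big(\frac{6w}\epsilon\Big)^r.$$
Average $\lambda$ with its reflection about zero, and write the Jordan decomposition of the result as $\lambda_+-\lambda_-$. Put $a=1-\beta\|\lambda_+\|\ge1/2$, and define the probability measures
$$\nu_0=\beta\lambda_++a\delta_0,\qquad\nu_1=\frac\beta2(\delta_w+\delta_{-w})+\beta\lambda_-+a\delta_0 .$$
Let $M_q$ be the difference of their $q$-th moments. It vanishes if $q$ is odd or $q\le r$. Otherwise,
$$|M_q|\le\beta\big[w^q+(6w/\epsilon)^r\epsilon^q\big]\le2\beta(6w)^q .$$

*The unmatched moments are undetectable.* Let $q$ be even with $r<q\le kB$. Maximality of $r$ gives $\epsilon\le6w(40\alpha)^{1/q}$, so $\alpha^{-1/q}\omega(k)\le304w$. Substitute this into $w\le c_1\Psi_k(\omega,T)$. For $c_1\le1/608$ we obtain
$$w\sqrt{kB}\le2c_1\Big(\frac k{\alpha^2T}\Big)^{1/(2q)}.\tag{C.2}$$

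Encode the $kB$ observations of a block as signs $y_l$. The density of $P_\vartheta$ relative to $P_0$ is $\prod_l(1+2\vartheta\zeta_{i(l)}y_l)$, where $i(l)$ is the period of observation $l$. The monomials in the $y_l$ are orthonormal under $P_0$, and $P_{\nu_0}\ge P_0/2$. Using (C.2),
$$\chi^2(P_{\nu_1}\|P_{\nu_0})\le2\sum_{q\le kB}\binom{kB}q4^qM_q^2\le8\beta^2\sum_{\substack{r<q\le kB\\q\text{ even}}}(144kBw^2)^q\le\frac{3200k}T\sum_{q\ge2}(576c_1^2)^q .$$
Since $N\le T/k$, the product $N\chi^2$ is as small as we wish when $c_1$ is small. Tensorization of $1+\chi^2$ gives condition 3. Lemma C.1 then yields a parameter sequence in the support of $\nu_0^{\otimes N}$ with the claimed radius. ∎

### C.3 Proof of Theorem 5.2

Let $d=\lfloor m/2\rfloor$, let $x$ be uniform on $\{-1,1\}^d$, and let $y\in\{-1,1\}$. The candidates are the functions $\pm wx_r$, $r\in[d]$, with one repeated if $m$ is odd. Distinct candidates are at distance at least $\sqrt2w$. So if the regression function is a candidate, a report with radius below $w$ is correct only when it selects that candidate. This gives condition 1 of Lemma C.1 in both constructions below.

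*The term $\mathcal C$.* Take $k=1$ and $w=c_1\mathcal C(m,T)$. The block parameter is the regression function. Let $\pi_\pm$ be uniform on $\{\pm wx_r:r\in[d]\}$, and set
$$\nu_0=\delta_0,\qquad\nu_1=(1-\beta)\delta_0+\tfrac\beta2(\pi_++\pi_-).$$
The batch densities of $f$ and $f'$ relative to $P_0$ have inner product $(1+\langle f,f'\rangle)^B$. Since $Bw^2\le c_1^2$, this gives condition 2. It also gives
$$\chi^2(P_{\nu_1}\|P_0)=\frac{\beta^2}d\Big[\frac{(1+w^2)^B+(1-w^2)^B}2-1\Big]\le\frac{\beta^2B^2w^4}d\le\frac{Cc_1^4}T,$$
and hence condition 3. The expected average radius is therefore at least $w/100$ under the stationary sequence $f_t^*=0$.

*The term $\mathcal E$.* Choose $k\le T$ to maximize $\min\{\omega(k),(kB)^{-1/2}\}$, and let $w$ be $c_1\le1/8$ times this maximum. In a block with parameter $\vartheta$, use the regression functions $\vartheta\zeta_ix_1$, and use zero in the remainder. Take $\pi_\pm=\delta_{\pm w}$ and $\nu_0=\nu_1=\frac12(\pi_++\pi_-)$.

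The drift constraint holds by (C.1). Condition 2 follows from $kBw^2\le c_1^2$, and condition 3 is trivial. The expected average radius is again at least $w/100$.

Use whichever construction has the larger $w$. The theorem follows from (3.1) and $\mathcal C(m,T)\ge(TB)^{-1/2}$. ∎
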